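# Ranked Thinning for Asymptotically Lossless Downsampling of High-Intensity Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many events of a point process must be read to keep essentially all of its Fisher information. We consider stable, smooth, possibly nonlinear Hawkes processes with a fixed number of types. They start from equilibrium, produce of order $M$ events per unit time and are observed for time $T$, where $T\to\infty$ and $M/\log T\to\infty$. We prove that reading $K$ events is asymptotically lossless for some sampler if and only if $K/T\to\infty$. Keeping every $k$-th event attains this threshold, so a vanishing fraction of the data suffices.

For one type and $T\ll K\ll MT/\log(MT)$, we find the exact leading term of the smallest loss over all adaptive samplers, including those tuned to the true parameter. For a scalar parameter it is about $0.517$ times the loss from keeping every $k$-th event. For linear one-type models with compactly supported kernels, independent thinning that records the ranks of the retained events yields an unbiased periodic least-squares gradient and an efficient estimator that runs in sublinear time.

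## 1 Introduction

Hawkes processes [1, 2] describe event sequences in which the past changes the rate of future arrivals. They are expensive to fit when many events interact. If a sequence has about $n$ events and each interacts with about $M$ predecessors, direct evaluation of the likelihood takes order $nM$ operations.

Li and Ke [3] asked which sampling method is best for reducing this cost. They proposed independent thinning in place of sub-interval sampling, hoping to save time with little loss of accuracy. Both methods can be costly. When a fraction $p$ of the events is used to detect weak excitation, sub-intervals keep asymptotically at most a fraction $p$ of the Fisher information, and independent thinning keeps exactly $p^2$ (Lemma 3.2).

This loss can be avoided. A sequence is stored as a sorted array, so whoever reads an event also knows its *rank*. Ordinary thinning forgets this number. With it, each retained event reveals the exact value of the original counting process. We call thinning that records ranks *ranked thinning*. Its accuracy is governed by $pM$, the number of events kept per unit of memory, and can be asymptotically perfect while $p\to0$.

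Our contributions are as follows. They concern the high-intensity regime of Section 2.

- **The threshold.** For multivariate nonlinear processes, lossless sampling with a budget of $K$ events is possible exactly when $K/T\to\infty$. The lower bound covers every adaptive, randomized sampler (Theorem 4.1).
- **The best sampler.** For one type and $T\ll K\ll n/\log n$, the least possible loss is asymptotic to an explicit constant times $T^3/K^2$. A two-stage sampler tuned to the true parameter attains it. Keeping every $k$-th event is asymptotically best among stationary, data-independent samplers (Theorem 4.3).
- **A fast, efficient estimator.** For linear one-type models with compactly supported kernels, a correction based on ranks attains the full-data information bound whenever $pM\to\infty$. It takes $O_P(M+p^2nM)$ operations (Theorems 5.1 and 5.2).

## 2 Point Processes

Fix the number $d$ of event types. Put $n=MT$. All limits are taken with

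$$T\to\infty,\qquad M/\log T\to\infty .$$

The functions and constants in the next definition do not depend on $M$ or $T$.

**Definition 2.1** (High-intensity Hawkes process). *The process $N=(N^1,\dots,N^d)$ on $[0,T]$ has intensities $\lambda_b(t)=Mf_b(X_t)$, where*

$$X_t=\sum_c\Big[m_c\int_t^\infty\phi_c(u)\,du+\frac1M\int_{[0,t)}\phi_c(t-s)\,dN^c_s\Big].$$

*We assume the following.*

1. *The vector-valued kernels $\phi_c$ are $C^2$ on $[0,\infty)$, and $|\phi_c|+|\phi_c'|+|\phi_c''|\le\kappa$, where $\kappa(u)=C(1+u)^{-\nu}$ and $\nu>1$.*
2. *We have $f_b\ge0$ and $|f_b(x)-f_b(y)|\le|x-y|_b$ for seminorms $|\cdot|_b$. The matrix $\Lambda_{bc}=\int|\phi_c|_b$ has spectral radius less than one.*
3. *At $x^*=\sum_cm_c\int\phi_c$ we have $f_b(x^*)=m_b>0$, and $f_b$ is $C^3$ near $x^*$.*

The first term of $X_t$ replaces the unobserved past by its equilibrium mean. The class includes subcritical linear Hawkes processes with a large baseline and exponential or shifted power-law kernels. It also includes smooth contractive nonlinear models with inhibition.

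**Score.** Suppose $f_b$ is the member, at $\theta^*$, of a regular parametric family, and put $a_b=\nabla_\theta\log f_b$. The score and the Fisher information are

$$S=\sum_b\int_0^Ta_b(X_t)\,[dN^b_t-\lambda_b(t)\,dt],\qquad \mathcal I=\mathbb E\,SS^{\mathsf T}.$$

We assume that $a_b$ has polynomial growth and is $C^3$ near $x^*$. Parameters inside the kernels are covered by appending the corresponding derivatives of $\phi_c$ to $\phi_c$.

Unless stated otherwise, $\theta$ is an *interaction parameter*, meaning that $a_b(x^*)=0$ for all $b$. Examples are the branching ratio and the decay rate, with the mean rates held fixed. Define

$$\psi_{bc}=\nabla a_b(x^*)\phi_c,\qquad \zeta_{bc}=\nabla f_b(x^*)\phi_c .$$

We assume nondegeneracy: no nonzero vector is orthogonal to all the values of all the $\psi_{bc}$.

An event is *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$.

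**Lemma 2.2** (Information and regular counts).

1. *$\mathcal I=T(J+o(1))$ for a positive definite matrix $J$.*
2. *If $\log n\ll k\le M$, there is $\eta\to0$ such that the following event is overwhelming:*

$$\mathcal E_k=\big\{\,|N^b(I)-m_bM|I||\le\eta(M|I|+k)\ \text{ for all $b$ and all intervals }I\subset[0,T]\,\big\}.$$

All proofs are in the supplementary material.

## 3 Ranked Thinning of Point Processes

**Definition 3.1** (Sampler). *A sampler knows the array lengths $N^b(T)$. It repeatedly chooses a type and a rank, and reads the time of that event. Its choices and its stopping rule may use independent randomness and everything read so far. It has budget $K$ if it reads at most $K$ events in expectation.*

Let $\mathcal G$ be the $\sigma$-algebra of everything the sampler sees. The score of the sample is $\mathbb E[S|\mathcal G]$, so the trace of the lost Fisher information is

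$$L=\mathbb E\,\big|S-\mathbb E[S|\mathcal G]\big|^2 .$$

We call the sampler *lossless* if $L=o(T)$. By Lemma 2.2, this means that it keeps a fraction $1-o(1)$ of the information in every direction.

**Two basic samplers.** *Ranked $p$-thinning* reads each entry independently with probability $p$. *Systematic thinning* with step $k$ reads ranks $k,2k,\dots$ of each type.

The next lemma describes the two methods compared in [3], neither of which records ranks.

**Lemma 3.2** (Sampling without ranks). *Let $d=1$, $m_1=1$ and $f(x;\theta)=1+\theta\cdot(x-x^*)$, with $\theta^*=0$. The ordinary $p$-thinned process has information exactly $p^2\mathcal I$. Observing $N$ on a data-independent set of times of measure $pT$ gives information at most $pTJ$.*

**Remark.** The Hawkes example in [3] takes the conditional expectation of $\sum_{t_i<t}\phi(t-t_i)$, given the thinned history, to be $1/p$ times the sum over retained events. The two quantities have the same mean but need not be equal. For a Poisson process of rate $M$, the conditional expectation is the retained sum plus $(1-p)M\int_0^t\phi$. Our proofs do not use the results of [3].

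## 4 Ranked Thinning for Parameter Estimation

We first find the budget needed for lossless sampling.

**Theorem 4.1** (Threshold for lossless sampling). *In the setting of Section 2:*

1. *Systematic thinning is lossless if $k=o(M)$. Ranked $p$-thinning is lossless if $pM/\log n\to\infty$.*
2. *Every sequence of samplers with budget $K=O(T)$ satisfies $\liminf L/T>0$.*

*Consequently, lossless samplers with budget $K$ exist if and only if $K/T\to\infty$.*

**Remark** (Mean rates). For a parameter with some $a_b(x^*)\ne0$, the information is $n\sum_bm_ba_b(x^*)a_b(x^*)^{\mathsf T}+o(n)$. The proof shows that the samplers in part 1 lose only $o(n)$ of it.

For the rest of this section let $d=1$ and $m_1=1$, and drop the type indices. Define an even function $\Psi$ and a process $g$ by

$$\Psi(u)=\psi(u)-\int_0^\infty[\psi(r)\zeta(r+u)+\zeta(r)\psi(r+u)]\,dr\qquad(u\ge0),$$

$$g(t)=\frac1{\sqrt M}\int_0^T\Psi'(t-s)\,(dN_s-M\,ds).$$

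The events that are read cut $[0,T]$ into open *gaps*. Let $\Delta(t)$ be the length of the gap containing $t$, or zero if there is none. A sample has *mesh* $k'$ if consecutive ranks read, including the artificial ranks $0$ and $N(T)+1$, differ by at most $k'$. With several types, gaps and mesh are defined type by type.

**Lemma 4.2** (Loss formula). *Let $\log n\ll k\le k'=o(M)$ and $h=k/M$. Suppose a sampler has mesh $k'$ with overwhelming probability, and $\sup_t\mathbb E[\Delta(t)^2|N]\le Ch^2$ on $\mathcal E_k$. Then*

$$L=\frac1{12}\,\mathbb E\int_0^T|g(t)|^2\Delta(t)^2\,dt+o(Th^2). \tag{1}$$

Away from the ends of the window, $g(t)$ is asymptotically distributed as $\xi\sim\mathcal N(0,\Sigma)$, where

$$\Sigma=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,\hat\Psi(\omega)\hat\Psi(\omega)^{\mathsf T}}{|1-\hat\zeta(\omega)|^2}\,d\omega,\qquad \hat\Psi=2\,\mathrm{Re}\big[\hat\psi\,\overline{(1-\hat\zeta)}\big].$$

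Hats denote Fourier transforms. Nondegeneracy implies $\Sigma\ne0$.

**Theorem 4.3** (The best sampling method). *Let $d=1$, $m_1=1$ and $T\ll K\ll n/\log n$.*

1. *Over all samplers with budget $K$, including those tuned to $\theta^*$,*
$$\inf L\sim\frac{(\mathbb E|\xi|^{2/3})^3}{12}\,\frac{T^3}{K^2}.$$
2. *Systematic thinning with step $\lceil n/K\rceil$ has*
$$L\sim\frac{\mathbb E|\xi|^2}{12}\,\frac{T^3}{K^2}.$$
*No sampler whose ranks come from a data-independent stationary random subset of $\mathbb Z$ of density $K/n$ has a smaller leading constant.*
3. *If also $K\gg T\log n$, ranked $(K/n)$-thinning has asymptotically six times the loss of systematic thinning.*

**Remark.** The optimal sampler estimates $g$ from a sparse systematic sample. It then reads events with density proportional to $|g|^{2/3}$. For a scalar parameter, the ratio of its loss to that of systematic thinning is the same in every model of the class:

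$$\frac{(\mathbb E|\xi|^{2/3})^3}{\mathbb E\xi^2}=\frac{2\,\Gamma(5/6)^3}{\pi^{3/2}}\approx0.517 .$$

## 5 Ranked Thinning for Gradient Estimation and Fast Learning

We now show how to extract the information cheaply in a linear model. Let $d=1$ and $m_1=1$. Assume that $\phi$ vanishes on $[1,\infty)$ and has linearly independent coordinates. Take

$$f(x)=\big(1+\theta^*\cdot(x-x^*)\big)_+,\qquad\theta^*\cdot\phi\ge0,\qquad\theta^*\cdot x^*<1 .$$

The positive part is inactive along every path. The estimator will know $\phi$, but neither $M$ nor $\theta^*$.

**Periodic least squares.** Write $\hat M=N(T)/T$ and extend the array by $t_{i+N(T)}=t_i+T$. We use the usual least-squares loss on this periodic sequence:

$$R(m,\theta)=\int_0^T\lambda^\circ(t)^2dt-2\sum_{i=1}^{N(T)}\lambda^\circ(t_i),\qquad\lambda^\circ(t)=m+\theta\cdot\Big(\sum_{t_j<t}\phi(t-t_j)-\hat Mx^*\Big).$$

For a function $\chi\in C^2[0,\infty)$ vanishing on $[1,\infty)$, define

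$$Q(\chi)=\frac1{\hat M}\sum_{i=1}^{N(T)}\sum_{j>i}\chi(t_j-t_i)-N(T)\int\chi .$$

Put $\chi_0(u)=\int_0^\infty[\phi(s)\phi(s+u)^{\mathsf T}+\phi(s+u)\phi(s)^{\mathsf T}]\,ds$ and $A=T\int\phi\phi^{\mathsf T}+Q(\chi_0)$. Expanding the square and using $\int\chi_0=x^*x^{*\mathsf T}$ gives

$$R(m,\theta)=T(m^2-2m\hat M)+\hat M\big(\theta^{\mathsf T}A\theta-2\theta\cdot Q(\phi)\big). \tag{2}$$

**The ranked gradient.** Ranks predict the distance between events $i$ and $j$ to be $u_{ij}=(j-i)/\hat M$. We subtract the tangent of $\chi$ at this prediction and sample only the remainder

$$r_{ij}=\chi(t_j-t_i)-\chi(u_{ij})-\chi'(u_{ij})(t_j-t_i-u_{ij}).$$

Let $\beta_i$ be the retention indicators of ranked $p$-thinning, extended periodically, and set

$$Q_p(\chi)=N(T)\Big[\frac1{\hat M}\sum_{l\ge1}\chi(l/\hat M)-\int\chi\Big]+\frac1{p^2\hat M}\sum_{i=1}^{N(T)}\sum_{j>i}\beta_i\beta_jr_{ij}. \tag{3}$$

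Define $A_p$ and $R_p$ by replacing $Q$ with $Q_p$.

**Theorem 5.1** (Ranked thinning for gradient estimation). *For every nonempty event sequence, every $p\in(0,1]$ and every $(m,\theta)$,*

$$\mathbb E[\nabla R_p(m,\theta)|N]=\nabla R(m,\theta).$$

*Under the linear model of this section, for each fixed $\chi$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E_M}|Q_p(\chi)-Q(\chi)|^2\big]\le CT\Big(\frac1{pM}+\frac1{(pM)^2}\Big).$$

---

**Algorithm 1:** Ranked Thinning Least Squares

**Input:** a sorted array, the window length $T$, the basis $\phi$, the thinning level $p$.

1. Generate the retained ranks by geometric skips, and read these entries.
2. Compute $Q_p(\phi)$ and $A_p$ from (3). Only retained pairs with $\min(t_j-t_i,u_{ij})<1$ contribute.
3. Return $\tilde m=\hat M$ and $\tilde\theta=A_p^{-1}Q_p(\phi)$, or $\tilde\theta=0$ if this is undefined.

---

**Theorem 5.2** (Efficiency in sublinear time). *Under the linear model of this section, if $pM\to\infty$, then*

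$$\sqrt T(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,J^{-1}),$$

*where $J$ is the full-data information rate. Algorithm 1 reads $O_P(pn)$ events and uses $O_P(M+p^2nM)$ arithmetic operations and kernel evaluations. Both are $o_P(n)$ if also $p=o(M^{-1/2})$.*

## 6 Related Work

**Thinning for point processes.** The question studied here comes from Li and Ke [3]. Houssineau, Jasra and Singh [4] study the loss of Fisher information under ordinary thinning. Martinez Herrera and Cheysson [5] use the spectrum of a thinned process for cross-validation. These observation schemes do not include the original ranks.

**Coarse observations and acceleration.** Kirchner [6] and Cheysson and Lang [7] estimate linear Hawkes processes from counts in fixed bins. Such counts are the closest analogue of a systematic sample. These papers analyze particular estimators, whereas we optimize exact information over adaptive samplers. Recent computational approaches include [8, 9]. High-intensity limits of Hawkes processes are established in [10, 11], and our Gaussian approximation is of that kind.

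**Order statistics and optimal design.** For independent observations, it is classical that a small set of order statistics can be asymptotically sufficient [12] and that their spacing can be optimized [13]. Two-thirds-power designs occur in the work of Sacks and Ylvisaker [14] and, in adaptive form, in Müller-Gronbach's work on stochastic differential equations [15]. The optimization of (1) follows those ideas. The new step is to establish (1), and the threshold, for a history-dependent likelihood under which the unread events interact.

**Tools.** We use the Poincaré inequality under Dobrushin's condition [16]. Formula (3) is a Horvitz–Thompson estimator [17] with a control variate. Taylor control variates for subsampled likelihoods appear in [18].

## 7 A Worked Example

Take a linear Hawkes process with kernel $\alpha e^{-u}$, where $0<\alpha<1$, and estimate $\alpha$ at a fixed mean rate. Then $\psi(u)=e^{-u}$ and $\hat\Psi(\omega)=2(1-\alpha)/(1+\omega^2)$. Integration gives

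$$J=\frac1{2(1-\alpha)},\qquad\Sigma=\frac{2(1-\alpha)^2}{2-\alpha}.$$

For $\alpha=1/2$ and $h=T/K$, Theorem 4.3 gives the following leading terms in its stated ranges.

| Sampler | Fraction of information lost |
|---|---|
| Ranked thinning | $h^2/6$ |
| Systematic thinning | $h^2/36$ |
| Best adaptive sampler | about $h^2/70$ |

These terms depend on the number of events kept per decay time, and not on the number discarded.

## 8 Conclusion & Discussion

For the high-intensity Hawkes processes considered here, the budget needed for lossless learning is set by the duration of the record, measured in units of memory. Ranks make this possible. For one type, systematic thinning is within an explicit constant of the best sampler and needs no knowledge of the parameter.

Our results do not cover bounded intensity, near-critical processes or a growing number of types. The sharp constants are proved for one type, and the fast estimator for linear one-type models with compact support. With several types, instantaneous cross-excitation can make the score discontinuous in the event times, so (1) should not be expected to carry over unchanged.

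---

# Supplementary Material

Kernels $\phi,\psi,\zeta$ are extended by zero to negative arguments. Constants may depend on the model. For vector functions, variances and squared oscillations are summed over coordinates. Put

$$W^b_t=\frac{N^b_t-m_bMt}{\sqrt M},\qquad B^b_t=\frac{N^b_t-\int_0^t\lambda_b}{\sqrt M},\qquad Z=\sum_c\phi_c*dW^c .$$

Both $W$ and $B$ are held constant outside $[0,T]$. On $[0,T]$ we have $Z=\sqrt M(X-x^*)$.

If $|\chi|+|\chi'|\le C\kappa$, integration by parts on unit intervals gives

$$\Big|\int_{s<t}\chi(t-s)\,dU_s\Big|\le C\sum_{j\ge0}\kappa(j)\operatorname{osc}(U;[t-j-1,t-j]) \tag{4}$$

for every path $U$ of finite variation. The same bound holds with time reversed.

## A Preliminary estimates

The process $N$ is dominated by a linear Hawkes process with kernels $|\phi_c|_b$ and baseline $O(M)$. Its clusters are subcritical, so $\|N(T)\|_r=O(n)$ for every $r$. Hence $S$, $W$ and $Z$ have moments polynomial in $n$. By Cauchy–Schwarz, the complement of an overwhelming event contributes less than any power of $1/n$ to the expectations below.

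Let $\mathbb B^b$ be independent two-sided Brownian motions with variance rates $m_b$. Put $\tilde\zeta=\sum_{j\ge1}\zeta^{*j}$, which is bounded and integrable because $\int|\zeta_{bc}|\le\Lambda_{bc}$. Define

$$d\mathbb W=d\mathbb B+(\tilde\zeta*d\mathbb B)\,dt .$$

Then $d\mathbb W=d\mathbb B+(\zeta*d\mathbb W)\,dt$. The spectral density of $d\mathbb W$ is bounded above and below by positive multiples of the identity.

**Lemma A.1** (Moments and Gaussian limit).

1. *On any interval of length $H\in[1/M,1]$, the oscillations of $W$ and $B$ have $L^r$ norm $O(\sqrt H)$, for every $r$. The supremum of $|Z|$ over any unit interval is bounded in every $L^r$.*
2. *For bounded integrable $\chi$, the variable $\int\chi(t-s)\,dW_s$ converges in law, with all moments, to $\int\chi(-s)\,d\mathbb W_s$ whenever $t\to\infty$ and $T-t\to\infty$.*

*Proof.* We have $dW^b=dB^b+\sqrt M(f_b(X)-m_b)\,dt$, and the drift is at most $|Z|_b$ in absolute value. For $r\ge2$ let $y_b=\sup_{t\le T}\||Z_t|_b\|_r$, which is finite. The jumps of $B$ have size $M^{-1/2}$ and its brackets have densities $\lambda_b/M$. The Burkholder–Rosenthal and Minkowski inequalities give, coordinatewise,

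$$y\le\Lambda y+C(1+|y|)^{1/2}.$$

Since $(\mathrm{Id}-\Lambda)^{-1}$ has nonnegative entries, $y=O(1)$. The same inequalities now bound the oscillations. The bound on the supremum of $Z$ follows from (4).

Lipschitz continuity and smoothness near $x^*$ give

$$dW=dB+(\zeta*dW+e)\,dt\quad\text{on }[0,T],\qquad|e_t|\le C|Z_t|^2/\sqrt M. \tag{5}$$

Solving this equation with the resolvent shows that, up to $O(M^{-1/2})$ in every $L^r$, the variable in part 2 equals

$$\int_0^T\Big[\chi(t-s)+\int_s^T\chi(t-u)\tilde\zeta(u-s)\,du\Big]dB_s .$$

After recentering at $t$, the integrand is uniformly bounded and converges in $L^2$. Also $\lambda_b/M\to m_b$ in every $L^r$, uniformly in time. The martingale central limit theorem gives convergence in law, and the moment inequalities give uniform integrability of all powers. $\square$

**Proof of Lemma 2.2.** The martingale isometry gives $\mathcal I=\sum_b\mathbb E\int a_ba_b^{\mathsf T}(X_t)\lambda_b(t)\,dt$. Expand $a_b$ at $x^*$ and apply Lemma A.1. This yields

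$$J=\sum_bm_b\,\mathbb E\,Y_b(0)Y_b(0)^{\mathsf T},\qquad Y_b=\sum_c\psi_{bc}*d\mathbb W^c .$$

Nondegeneracy and the lower bound on the spectral density make $J$ positive definite. The same isometry gives the formula for mean-rate parameters stated after Theorem 4.1.

For part 2, write $N^b_t=\Pi^b(\int_0^t\lambda_b)$ with unit Poisson processes $\Pi^b$. Put $\eta_0=(\log n/k)^{1/4}$. Bernstein's inequality and a union bound over integer endpoints show that, with overwhelming probability,

$$|\Pi^b(I)-|I||\le\eta_0(|I|+k)\quad\text{for all $b$ and all intervals }I\subset[0,2m_bn].$$

Work on this event. Stop at $T$ or when some compensator reaches $2m_bn$, whichever comes first. Let $y_b$ be the supremum of $|\lambda_b/M-m_b|$ up to that time. We have

$$X-x^*=\sum_c\big[M^{-1}\phi_c*(dN^c-\lambda_c\,dt)+\phi_c*(\lambda_c/M-m_c)\big].$$

By (4), $y\le\Lambda y+C\eta_0(1+|y|)$, so $y=O(\eta_0)$. The stopping time is therefore $T$, and $\mathcal E_k$ holds with $\eta=C\eta_0$. $\square$

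**Proof of Lemma 3.2.** Here $N$ is Poisson. With $d\tilde N=dN-M\,dt$,

$$S=M^{-1}\iint_{s<t}\phi(t-s)\,d\tilde N_s\,d\tilde N_t .$$

In both schemes, the observed and unobserved events are independent Poisson processes. Conditioning on the observed part replaces $\tilde N$ by its observed compensated part. For thinning, the isometry then gives $p^2\mathcal I$. For a set of times $U$, it gives $\iint_{s<t,\ s,t\in U}\phi\phi^{\mathsf T}(t-s)\,ds\,dt$. This is at most $|U|\int\phi\phi^{\mathsf T}=pTJ$. $\square$

## B The unread events

We show that, given a fine sample, the unread events are nearly independent and nearly uniform in their gaps. We need this with a relative error that does not grow with $T$. The following inequality provides it. Here $\mathbb E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ are conditional on all coordinates except the $i$-th.

**Lemma B.1** (Variance under weak dependence). *Consider a law on a finite product of intervals. Suppose that changing coordinate $j\neq i$ changes the conditional law of coordinate $i$ by at most $C_{ij}=C_{ji}$ in total variation, where $\sum_{j\ne i}C_{ij}\le\varepsilon<1$. For bounded $F$, and bounded functions $c_i$ of the $i$-th coordinate,*

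$$\sum_i\mathbb E[\operatorname{Var}_iF-\operatorname{Var}_i(F-c_i)]-\varepsilon\sum_i(\operatorname{osc}c_i)^2\le\operatorname{Var}F\le\frac1{1-\varepsilon}\sum_i\mathbb E\operatorname{Var}_iF .$$

*Proof.* We may take $F$ scalar. The upper bound is the inequality of [16], whose short proof we recall. With $q$ coordinates, let $P=q^{-1}\sum_i\mathbb E_i$. We have $\operatorname{osc}_i\mathbb E_iF=0$ and $\operatorname{osc}_j\mathbb E_iF\le\operatorname{osc}_jF+C_{ij}\operatorname{osc}_iF$. Thus $P$ contracts $\sum_j\operatorname{osc}_j$ by the factor $1-(1-\varepsilon)/q$. Since $P$ is self-adjoint and bounded functions are dense, this factor bounds its spectrum on centered $L^2$ functions. That is the upper bound.

For the lower bound, put $U=\sum_i(c_i-\mathbb E_ic_i)$. It is centered, and $\mathbb E[FU]=\sum_i\mathbb E\operatorname{Cov}_i(F,c_i)$ for every bounded $F$. Taking $F=U$ gives

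$$\mathbb EU^2=\sum_i\mathbb E\operatorname{Var}_ic_i-\sum_{i\ne j}\mathbb E\operatorname{Cov}_i(\mathbb E_jc_j,c_i)\le\sum_i\mathbb E\operatorname{Var}_ic_i+\varepsilon\sum_i(\operatorname{osc}c_i)^2,$$

because each covariance is at most $C_{ij}\operatorname{osc}c_i\operatorname{osc}c_j$ in absolute value. Now use $\operatorname{Var}F\ge2\mathbb E[FU]-\mathbb EU^2$. $\square$

The score has the form

$$F=\sum_c\int_0^Tu_c(X_s)\,dN^c_s-M\int_0^Tv(X_s)\,ds,$$

with $u_c=a_c$ and $v=\sum_ca_cf_c$. Up to a function of the array lengths, so does the log-likelihood $\ell$, with $u_c=\log f_c$ and $v=\sum_cf_c$.

Let $D^b_tF$ be the change in $F$ when an event of type $b$ is added at $t$. Call a configuration *$\varepsilon$-flat* if $|N^b(I)-m_bM|I||\le\varepsilon M$ for all $b$ and all intervals $I\subset[0,T]$ of length at most one. By (4), flatness implies $\sup_t|X_t-x^*|=O(\varepsilon)$.

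**Lemma B.2** (Adding events). *On $\varepsilon$-flat configurations, with $1/M\le\varepsilon=o(1)$:*

1. *$D^b_tF$ is within $O(\varepsilon)$ of a deterministic function of $t$ with bounded Lipschitz constant.*
2. *For $t<t'$, we have $MD^b_tD^c_{t'}F=\Xi_{bc}(t,t')+O(\varepsilon)\kappa(t'-t)$. Here $\Xi_{bc}$ is deterministic, and it and its gradient are $O(\kappa(t'-t))$.*

*Proof.* Adding the event changes $X_s$ by $\phi_b(s-t)/M$ for $s>t$. Each unit interval contains $O(M)$ events, so Taylor's formula gives

$$D^b_tF=u_b(X_t)+\frac1M\sum_c\int_{(t,T]}\nabla u_c(X_s)\phi_b(s-t)\,dN^c_s-\int_t^T\nabla v(X_s)\phi_b(s-t)\,ds+O(1/M). \tag{6}$$

Replace $X$ by $x^*$, and then replace $dN^c/M$ by $m_c\,ds$ using (4). The error is $O(\varepsilon)$, which proves part 1.

For part 2, take the exact mixed difference of each term of $F$ and make the same replacements. The result is

$$\Xi_{bc}(t,t')=\nabla u_c(x^*)\phi_b(t'-t)+\int_{t'}^T\phi_b(s-t)^{\mathsf T}\Big[\sum_lm_l\nabla^2u_l-\nabla^2v\Big](x^*)\,\phi_c(s-t')\,ds .$$

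Every remainder contains a factor $\phi_b(s-t)$ or $\phi_b'(s-t)$ with $s\ge t'$. This factor is at most $\kappa(t'-t)$, which gives the error bound. Differentiating the display gives the gradient bound. $\square$

For an unread event $i$ of type $b$, let $I_i$ be its gap, and put

$$F_i(t)=D^b_tS(N-\delta_{t_i}).$$

Up to an additive constant, this is the score after moving that event to $t$. Write $\operatorname{Var}_I$ for variance under the uniform law on $I$.

**Lemma B.3** (Reduction to single events). *Let $\log n\ll k\le k'=o(M)$, and suppose the sample has mesh $k'$ with overwhelming probability. Let $\mathcal E$ be the intersection of this event with $\mathcal E_k$. On $\mathcal E$, all gaps have length at most $H=Ck'/M$. There is $\varepsilon\to0$ such that*

$$L\le(1+\varepsilon)\,\mathbb E\,\mathbf 1_{\mathcal E}\sum_i\operatorname{Var}_{I_i}F_i+n^{-5}, \tag{7}$$

$$L\ge\mathbb E\,\mathbf 1_{\mathcal E}\sum_i\big[(1-\varepsilon)\operatorname{Var}_{I_i}F_i-\operatorname{osc}_{I_i}^2(F_i-c_i)-\varepsilon\operatorname{osc}_{I_i}^2c_i\big]-n^{-5}. \tag{8}$$

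*Here $c_i$ is any $\mathcal G$-measurable choice of a function on each gap, bounded by a polynomial in $n$ and the array lengths.*

*Proof.* Fix the random seed and the array lengths. Whether the sampler reads exactly a given set of ranks is determined by the times at those ranks. Therefore, even for an adaptive sampler, the conditional density of the unread times is proportional to $e^\ell$. Label the events in each gap in random order. The conditional law then lives on the product $\prod_iI_i$.

Let $\mathcal E'$ be the event that the mesh is $k'$ and that, for each type, the inequalities defining $\mathcal E_k$ hold for intervals whose endpoints are read events of that type, $0$ or $T$. Then $\mathcal E'\in\mathcal G$ and $\mathcal E'\supset\mathcal E$. On $\mathcal E'$ the gaps have length at most $H$. Approximating intervals by unions of gaps shows that *every* compatible configuration is $O(\eta+H)$-flat. It also has $O(MH)$ events in every interval of length $3H$.

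By Lemma B.2(1), the conditional density of one unread event, given all the others, is within a factor $1+O(\eta+H)$ of uniform. Its variances are within such a factor of uniform variances.

Let $d_{ij}$ be the distance between $I_i$ and $I_j$. By Lemma B.2(2), moving event $j$ within its gap changes the unnormalized conditional log-density of event $i$ by at most

$$\frac CM\big[(\eta+H)\kappa(d_{ij})+\mathbf 1_{\{d_{ij}=0\}}\big].$$

A constant multiple of this symmetric quantity bounds the change in total variation. Its sum over $j$ is $O(\eta+H)$.

Apply Lemma B.1 conditionally on $\mathcal G$, on the event $\mathcal E'$, and take expectations. Since $\mathcal E$ is overwhelming, the contribution of its complement is less than $n^{-5}$. $\square$

We will repeatedly sum over events as follows. On $\mathcal E$, an interval of length $H$ contains $O(MH)$ events. So if a process $U$ satisfies $\mathbb E\sup_I|U|^2\le\delta^2$ on every interval $I$ of length $H$, then

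$$\mathbb E\,\mathbf 1_{\mathcal E}\Big[\frac1M\sum_i|U_{t_i}|^2+\int_0^T|U_t|^2dt\Big]\le CT\delta^2. \tag{9}$$

Call a process $\rho$ *negligible* if it depends only on $N$ and $\sum_{0\le j\le T}\mathbb E\sup_{[j,j+1]\cap[0,T]}\rho^2=o(T)$. Using unit intervals, the left side of (9) is $o(T)$ for $U_t=\sup_{|s-t|\le1}\rho_s$.

For $u\neq0$ define

$$\Psi_{bc}(u)=\psi_{bc}(u)+\psi_{cb}(-u)-\sum_l\int_0^\infty[\psi_{lb}(r)\zeta_{lc}(r+u)+\zeta_{lb}(r)\psi_{lc}(r+u)]\,dr,$$

and put $G_b=\sum_c\Psi_{bc}*dW^c$. Away from zero, $\Psi_{bc}$ and its first two derivatives are $O(\kappa(|u|))$. Its jump at zero is $\psi_{bc}(0)-\psi_{cb}(0)$, so $\Psi_{bb}$ is continuous. For one type it is the function $\Psi$ of Section 4.

**Lemma B.4** (Expansion of the score). *There is a negligible process $\rho$, independent of the sampler and of $k$, such that on $\mathcal E_k$*

$$|\sqrt MF_i(t)-G_b(t)|\le\rho_t$$

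*for all $t$ and all events $i$ of type $b$. If $d=1$ and $m_1=1$, then $F_i$ is continuous and piecewise $C^1$, and*

$$|\sqrt MF_i'(t)-g(t)|\le\rho_t .$$

*Proof.* Restoring event $i$ changes (6) by $O(1/M)$. Substitute $dN^c/M=dB^c/\sqrt M+f_c\,ds$ to obtain

$$\sqrt MF_i(t)=\sqrt Ma_b(X_t)+\sum_c\int_t^T\nabla a_c(X_s)\phi_b(s-t)\,dB^c_s-\sqrt M\sum_c\int_t^T(a_c\nabla f_c)(X_s)\phi_b(s-t)\,ds+O(M^{-1/2}).$$

We make three replacements.

- Linearize at $x^*$, using $a_c(x^*)=0$. In the first and third terms, the errors are controlled by $|Z|^2/\sqrt M$. For the second, consider the martingale $\int(\nabla a_c(X)-\nabla a_c(x^*))\,dB^c$, with the integrand set to zero when $X$ is outside a fixed small neighborhood of $x^*$. Its oscillations on unit intervals are $O(M^{-1/2})$ in $L^2$, so (4) applies.
- Replace $dB$ by $dW-(\zeta*dW)\,ds$, using (5).
- Extend the $ds$-integrals from $T$ to infinity. The error is at most $C\int_T^\infty\kappa(s-t)|Z_s|\,ds$.

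By Lemma A.1, the supremum of the total error over a unit interval at $t$ has $L^2$ norm $O(M^{-1/2}+\int_{T-t}^\infty\kappa)$. The error is therefore negligible. The remaining expression is $G_b(t)$.

For one type, $S$ extends continuously to the closed simplex of ordered times. Hence $F_i$ is continuous when $t$ crosses another event. Between events,

$$\dot X_t=-\phi(0)+M^{-1/2}(\phi'*dW)(t).$$

Differentiate the exact difference $D_tS$, with $v=af$, and then restore event $i$. Up to $O(1/M)$,

$$\begin{aligned}F_i'(t)={}&M^{-1/2}\nabla a(X_t)(\phi'*dW)(t)+(\nabla v-\nabla a)(X_t)\phi(0)\\&-M^{-1/2}\int_t^T\nabla a(X_s)\phi'(s-t)\,dB_s+\int_t^T(a\nabla f)(X_s)\phi'(s-t)\,ds .\end{aligned}$$

Use $\nabla v-\nabla a=(f-1)\nabla a+a\nabla f$ and make the same three replacements. Up to a negligible error, $\sqrt MF_i'(t)$ equals

$$\begin{aligned}&(\psi'*dW)(t)-\int_t^\infty\psi'(s-t)\,dW_s\\&+\psi(0)(\zeta*dW)(t)+\int_t^\infty\psi'(s-t)(\zeta*dW)(s)\,ds\\&+\zeta(0)(\psi*dW)(t)+\int_t^\infty\zeta'(s-t)(\psi*dW)(s)\,ds .\end{aligned}$$

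This is $(\Psi'*dW)(t)=g(t)$. Conventions at event times contribute $O(M^{-1/2})$, which we include in $\rho$. $\square$

Given a sample, let $\widehat W^b_t$, for $t\in[0,T)$, be the value of $W^b$ at the last read event of type $b$ up to $t$, or at $0$ if there is none. Outside $[0,T)$ put $\widehat W^b=W^b$. Because ranks are known, $\widehat W^b$ is $\mathcal G$-measurable. On $\mathcal E$,

$$|W^b_t-\widehat W^b_t|\le\Omega_H(t):=\sup_{|s-t|\le H}|W_s-W_t|. \tag{10}$$

By Lemma A.1, the supremum of $\Omega_H$ over an interval of length $O(H)$ is $O(\sqrt H)$ in every $L^r$.

## C Proof of Theorem 4.1

**Part 1.** For systematic thinning, replacing $k$ by a multiple can only increase the loss. So we may assume $\log n\ll k=k'\ll M$. For ranked thinning, take $k=k'=\lceil\sqrt{M\log n/p}\,\rceil$. Then $k'=o(M)$ and $pk'/\log n\to\infty$, so the mesh is $k'$ with overwhelming probability.

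Integration by parts gives $G_b=\sum_cW^c*d\Psi_{bc}$, and the measures $d\Psi_{bc}$ are finite. Thus the oscillation of $G_b$ on an interval of length $O(H)$ is $O(\sqrt H)$ in $L^2$. By (7), Lemma B.4 and (9),

$$L\le CTH+o(T)=o(T).$$

For a mean-rate parameter, Lemma B.2(1) gives $\operatorname{osc}_{I_i}F_i=o(1)$ uniformly. Lemma B.3 does not use $a_b(x^*)=0$, so (7) gives $L=o(n)$.

**Part 2.** It suffices to treat one coordinate of $S$.

*Step 1: some $G_b$ has a nonzero limit.* The Gaussian limit of $G_b$ is

$$\mathbb G_b(t)=Y_b(t)+\sum_c\int_t^\infty\psi_{cb}(s-t)\,d\mathbb B^c_s-\sum_c\int_t^\infty\zeta_{cb}(s-t)Y_c(s)\,ds .$$

If every $\mathbb G_b$ vanished, conditioning on the past at $t$ would give $\|Y_b\|_2\le\sum_c\Lambda_{cb}\|Y_c\|_2$. This forces $Y=0$, contradicting $J>0$. Fix $b$ with $\mathbb G_b\ne0$.

Put $\sigma(u)=\sqrt u$ if some $\Psi_{bc}$ jumps at zero, and $\sigma(u)=u$ otherwise. An increment of $G_b$ is the sum of these jumps times the increments of $W^c$, plus the integral of $\sum_c\Psi_{bc}'*dW^c$. Therefore

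$$\|\operatorname{osc}_IG_b\|_4\le C\sigma(|I|)\quad(1/M\le|I|\le1),\qquad\mathbb E(\mathbb G_b(u)-\mathbb G_b(0))^2\sim c_0\sigma(u)^2\quad(u\downarrow0). \tag{11}$$

Here $c_0>0$. With a jump, this follows from the Brownian part. Without one, $c_0=0$ would make $\mathbb G_b$ constant in time. That is impossible for a nonzero moving average, whose correlations tend to zero.

*Step 2: enlarge the sample.* Suppose $K=O(T)$ and $L/T\to0$ along a subsequence. Let $h\to0$ so slowly that $Mh\gg\log n$, that $L=o(Th^2)$, and that the $o(T)$ bound for $\rho$ is $o(Th^2)$.

Reveal all events of the other types and every $\lceil Mh\rceil$-th event of type $b$. This only decreases the loss. The expected number of type-$b$ events read is now $O(T/h)$, and Lemma B.3 applies with $H=O(h)$.

Define $\widehat G_b$ by replacing $W^b$ with $\widehat W^b$ in $G_b$. It is $\mathcal G$-measurable. Since $\Psi_{bb}$ is continuous,

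$$(G_b-\widehat G_b)'=(W^b-\widehat W^b)*d\Psi_{bb}' .$$

By (10), the oscillation of $G_b-\widehat G_b$ at scale $H$ is bounded on $\mathcal E$ by a quantity of $L^2$ norm $O(h^{3/2})$. Use (8) with $c_i=\widehat G_b/\sqrt M$. Together with Lemma B.4, (9) and (11), it gives

$$L\ge\frac1{4M}\,\mathbb E\,\mathbf 1_{\mathcal E}\sum_i\operatorname{Var}_{I_i}G_b-o(T\sigma(h)^2). \tag{12}$$

*Step 3: most short cells are unread.* Divide the window into deterministic cells $U$ of length $\delta h$, where $\delta$ is a small constant. On $\mathcal E$, a gap $I$ that contains a cell has at least $m_bM|I|/2$ events. Also,

$$|I|\operatorname{Var}_IG_b\ge\sum_{U\subset I}|U|\operatorname{Var}_UG_b .$$

By (11), $\mathbb E(\operatorname{Var}_UG_b)^2\le C\sigma(\delta h)^4$. By (11) and Lemma A.1(2), if $h\to0$ slowly enough, then $\mathbb E\operatorname{Var}_UG_b\ge c\,\sigma(\delta h)^2$ for all but a vanishing fraction of the cells. The constants $c,C$ do not depend on $\delta$.

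The expected fraction of cells containing a read event of type $b$ is $O(\delta)$. By Cauchy–Schwarz, these cells account for at most an $O(\sqrt\delta)$ fraction of $\sum_U\mathbb E\operatorname{Var}_UG_b$, however they are selected. Fix $\delta$ so that this fraction is below one half. Then (12) gives $L\ge c'T\sigma(h)^2\ge c'Th^2$, a contradiction. $\square$

## D Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** We have $g=W*d\Psi'$, where $d\Psi'$ is a finite measure. Put $\hat g=\widehat W*d\Psi'$ and

$$\epsilon(s)=2\int\Omega_{3H}(s-u)\,|d\Psi'|(u)+\sup_{|t-s|\le H}\rho_t .$$

This process depends only on $N$. By (9),

$$\mathbb E\,\mathbf 1_{\mathcal E_k}\Big[\frac1M\sum_i\epsilon(t_i)^2+\int_0^T\epsilon^2\Big]=o(T), \tag{13}$$

where the sum may run over all events. On $\mathcal E$, let $s,t$ lie in a gap with left endpoint $\alpha$ and length $\Delta$. Then (10) and Lemma B.4 give

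$$|g(t)-\hat g(\alpha)|\le\epsilon(s),\qquad|\sqrt MF_i'(t)-\hat g(\alpha)|\le\epsilon(s). \tag{14}$$

Take $c_i(t)=\hat g(\alpha)t/\sqrt M$ on that gap. Then

$$\operatorname{Var}_{I_i}c_i=\frac{|\hat g(\alpha)|^2\Delta^2}{12M},\qquad\operatorname{osc}^2_{I_i}c_i=12\operatorname{Var}_{I_i}c_i,\qquad\operatorname{osc}^2_{I_i}(F_i-c_i)\le\frac{C\Delta^2\epsilon(t_i)^2}M .$$

Condition on $N$ and use the hypothesis on $\Delta$. By (13), the expected sum of the last quantity is $o(Th^2)$.

The gap contains $M\Delta+O(\eta M(\Delta+h))$ events. Hence, with $\alpha(t)$ the left endpoint of the gap containing $t$,

$$\sum_i\operatorname{Var}_{I_i}c_i=\frac1{12}\int_0^T|\hat g(\alpha(t))|^2\big[\Delta(t)^2+O(\eta)(\Delta(t)^2+h^2)\big]dt .$$

Replace $\hat g(\alpha(t))$ by $g(t)$ using (14). The difference from $\frac1{12}\int|g|^2\Delta^2$ is at most

$$C\int_0^T(\Delta^2+h^2)\big(\epsilon^2+\epsilon|g|+\eta|g|^2\big)\,dt .$$

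Its expectation on $\mathcal E$ is $o(Th^2)$, by conditioning on $N$, (13) and $\mathbb E\int|g|^2=O(T)$. The main term is $O(Th^2)$. By Cauchy–Schwarz, the expected sums of $\operatorname{Var}_{I_i}F_i$ and $\operatorname{Var}_{I_i}c_i$ therefore differ by $o(Th^2)$. Now (7) and (8) give (1). $\square$

**Proof of Theorem 4.3.** Put $k=n/K$ and $h=T/K$. Then $\log n\ll k\ll M$. By Lemma A.1,

$$\frac1T\,\mathbb E\int_0^T|g|^r\to\mathbb E|\xi|^r\qquad(r=2/3,\ 2).$$

Step 1 of Section C shows that $\Sigma\ne0$. Write $\gamma=\mathbb E|\xi|^{2/3}$.

*Part 1, lower bound.* Fix $\delta>0$. Enlarge an arbitrary sample by systematic thinning with step $\lceil k/\delta\rceil$. Lemma 4.2 applies to the enlarged sample. Its number of gaps is $\int_0^Tdt/\Delta(t)$, with expectation at most $(1+\delta+o(1))K$. Hölder's inequality gives

$$\Big(\mathbb E\int|g|^{2/3}\Big)^3\le\Big(\mathbb E\int|g|^2\Delta^2\Big)\Big(\mathbb E\int\Delta^{-1}\Big)^2 .$$

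Thus $12L\ge(\gamma^3(1+\delta)^{-2}-o(1))Th^2$. Let $\delta\downarrow0$.

*Part 1, upper bound.* First take the systematic sample with step $\lceil k/\delta\rceil$, and compute $\hat g$ from it. Divide each of its gaps except the last into

$$q=1+\big\lfloor|\hat g(\alpha)|^{2/3}/(\delta\gamma)\big\rfloor$$

parts, as equal in rank as possible, where $\alpha$ is the left endpoint. Read the dividing events. If $q$ exceeds the number of events in the gap, read all of them.

On $\mathcal E_k$ these first-stage gaps have length $(1+o(1))h/\delta$. By (13) and (14), $\mathbb E\int|\hat g(\alpha(t))|^{2/3}dt\sim\gamma T$. The expected number of events read is therefore at most $(1+\delta+o(1))K$.

The new gaps have length at most $h/(\delta q)+o(h)$, and the last first-stage gap contributes $o(Th^2)$ to (1). Lemma 4.2 and (14) give

$$12L\le h^2\gamma^2\,\mathbb E\int|\hat g(\alpha(t))|^{2/3}dt+o(Th^2)=(\gamma^3+o(1))Th^2 .$$

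Run this construction with $K/(1+2\delta)$ in place of $K$, and let $\delta\downarrow0$.

*Part 2.* For systematic thinning, $\Delta(t)=(1+o(1))h$ on $\mathcal E_k$, except in the last gap. Formula (1) gives the stated loss.

For a stationary set of ranks, add a systematic set with step $\lceil k/\delta\rceil$ and an independent uniform phase. Let $V$ be the rank length of the gap covering a fixed half-integer. Stationarity makes $\mathbb E[1/V]$ the density of the enlarged set, which is at most $(1+\delta)/k$. Jensen's inequality gives $\mathbb EV^2\ge k^2/(1+\delta)^2$. Thus, on $\mathcal E_k$ and for $1\le t\le T-1$,

$$\mathbb E[\Delta(t)^2|N]\ge\big((1+\delta)^{-2}-o(1)\big)h^2 .$$

Apply (1) and let $\delta\downarrow0$.

*Part 3.* As in Section C, the mesh is $o(M)$ with overwhelming probability. Given $N$, the rank distances from $t$ to the nearest read events on its two sides are independent geometric variables with mean $k+O(1)$, truncated at the array ends. Without truncation, their sum has second moment $(6+o(1))k^2$. On $\mathcal E_k$ it follows that $\mathbb E[\Delta(t)^2|N]=O(h^2)$ everywhere. The same quantity equals $(6+o(1))h^2$ for $1\le t\le T-1$. Apply (1). $\square$

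## E Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** For every $l\ge1$, periodicity gives

$$\sum_{i=1}^{N(T)}(t_{i+l}-t_i-l/\hat M)=lT-lT=0 .$$

The linear terms in $r_{ij}$ therefore cancel when summed over $i$, so $Q_1=Q$. If $j\equiv i$ modulo $N(T)$, then $r_{ij}=0$. Otherwise $\mathbb E\beta_i\beta_j=p^2$. Thus $\mathbb E[Q_p|N]=Q$, and (2) gives unbiasedness of the gradient.

On $\mathcal E_M$ we have $\hat M\sim M$, and $r_{ij}\ne0$ implies $t_j-t_i\le2$ and $j-i\le2M$. For large $T$, each unordered pair of events thus contributes at most once. Write $y_{ij}=y_{ji}$ for its contribution $r_{ij}/\hat M$.

Extend the increments of $W$ periodically. Let $\omega_i$ be $|W_T|/T$ plus the oscillation of this extension within distance $2$ of $t_i$. Since $j-i$ counts the events in $(t_i,t_j]$ and $\hat M=M+\sqrt MW_T/T$, each contributing pair satisfies

$$|t_j-t_i-u_{ij}|\le CM^{-1/2}\min(\omega_i,\omega_j).$$

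Taylor's formula gives $|y_{ij}|\le CM^{-2}\min(\omega_i,\omega_j)^2$. By Lemma A.1, $\mathbb E\,\mathbf 1_{\mathcal E_M}\sum_i\omega_i^4\le Cn$.

Expanding in the independent centered variables $\beta_i/p-1$ yields

$$\operatorname{Var}(Q_p|N)=\frac{1-p}p\sum_i\Big|\sum_jy_{ij}\Big|^2+\Big(\frac{1-p}p\Big)^2\sum_{i<j}|y_{ij}|^2 .$$

Each event has $O(M)$ partners. The expectation on $\mathcal E_M$ is therefore at most $Cn/(pM^2)+Cn/(p^2M^3)$, which is the claimed bound. $\square$

**Proof of Theorem 5.2.** In the linear model, $dW=dB+\theta^*\cdot Z\,dt$ exactly. Hence $Z=\varphi*dB$ on $[0,T]$, where $\varphi=\phi+\phi*\tilde\zeta$. Also $\psi=\phi$, so $J=\int\varphi\varphi^{\mathsf T}$.

We first show that

$$\frac1T\int_0^TZZ^{\mathsf T}dt\xrightarrow{P}J,\qquad\frac1{\sqrt T}\int_0^TZ\,dB\Rightarrow\mathcal N(0,J). \tag{15}$$

Truncate $\varphi$ at lag $l$, obtaining $Z^l$. Then $\sup_t\|Z_t-Z^l_t\|_2\to0$ as $l\to\infty$, uniformly in $M$ and $T$. For $t\ge l$, the conditional mean of $Z^l_tZ_t^{l\mathsf T}$ given the history at $t-l$ is $\int_0^l\varphi\varphi^{\mathsf T}+O(M^{-1/2})$ in $L^2$. The deviations from these conditional means are bounded in $L^2$ and uncorrelated at distances greater than $l$. This proves the first limit.

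The martingale in the second limit has bracket $T^{-1}\int ZZ^{\mathsf T}\lambda/M\,dt$, which tends to $J$ in probability. The expected sum of the fourth powers of its jumps is $O(1/n)$. The martingale central limit theorem proves the second limit.

Next we remove the periodic boundary terms. For $0\le t\le T$,

$$V_t:=M^{-1/2}\Big(\sum_{t_j<t}\phi(t-t_j)-\hat Mx^*\Big)=Z_t+Z_{T+t}-x^*W_T/T .$$

Since $\int_0^TV=0$, the definitions give

$$\frac{\hat M}MA=\int_0^TVV^{\mathsf T}dt,\qquad\frac{\hat M}MQ(\phi)=\int_0^TV\,dW .$$

The function $t\mapsto Z_{T+t}$ vanishes for $t\ge1$ and has $C^1$ norm $O_P(1)$. Compact support also gives $\int_0^TZ=x^*W_T+O_P(1)$. Since $W_T=B_T+\theta^*\cdot\int_0^TZ$ and $\theta^*\cdot x^*<1$, we obtain $W_T=O_P(\sqrt T)$. It follows that

$$\frac{\hat M}MA=\int_0^TZZ^{\mathsf T}dt+O_P(1),\qquad\frac{\hat M}M\big(Q(\phi)-A\theta^*\big)=\int_0^TZ\,dB+O_P(1).$$

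When $pM\to\infty$, Theorem 5.1 shows that $A_p-A$ and $Q_p(\phi)-Q(\phi)$ are $o_P(\sqrt T)$. By (15),

$$\sqrt T(\tilde\theta-\theta^*)=J^{-1}\frac1{\sqrt T}\int_0^TZ\,dB+o_P(1)\Rightarrow\mathcal N(0,J^{-1}).$$

Finally, work on $\mathcal E_M$. The first sum in (3) has $O(M)$ nonzero terms. Geometric skipping reads $O(pn)$ entries in expectation. Scanning forward from each retained event visits $O(p^2nM)$ pairs in expectation, which dominates $pn$ because $pM\to\infty$. This proves the running time. $\square$
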